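# Root-n estimation of the latent covariance of a Gaussian process observed through an arbitrary unknown transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An isotropic Gaussian process on $\mathbb R^d$, $d\ge2$, is observed through an unknown pointwise transformation. The transformation may be discontinuous, non-monotone or two-valued, and it may involve noise of unknown distribution. We only require that its output is not independent of its input. We show that the covariance parameters of the latent process can be estimated at the rate $n^{1/2}$, with a Gaussian limit, from one realization on an increasing, randomly perturbed grid. The Matérn family with unknown range and smoothness is covered. The transformation is estimated consistently up to a reflection, although no polynomial rate is possible for it. The proofs rest on two results about four-point distributions. First, they determine both the latent covariance and the transformation, whereas three-point distributions do not. Second, as functions of the four locations, they satisfy a linear differential equation that involves the latent covariance but not the transformation.

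## 1. Introduction

Non-Gaussian spatial data are often modelled as a pointwise function $Y=T(Z)$ of a latent Gaussian process, possibly with noise. Examples are Gaussian anamorphosis and truncated Gaussian models [11], binary threshold models [16] and spatial generalized linear mixed models [12]. The spatial dependence is then carried by the covariance function of $Z$. When $Z$ itself is observed on an increasing domain, maximum likelihood estimates its parameters at the rate $n^{1/2}$ [3, 20].

Bachoc, Bétancourt, Furrer and Klein [4] proved that Gaussian maximum likelihood and cross validation keep this rate when they are applied to $Y$. Their transformation is smooth and monotone, or is an even monomial, and it need not be known. However, the target of these estimators is the covariance of $Y$, which depends on $T$ and must belong to the model. For the covariance of $Z$, Remark 2 of [4] assumes that $T$ is known and bijective. The estimation of $T$ is left open there.

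If $T$ is unknown but strictly increasing, ranks eliminate it, and there is an efficiency theory for independent copies [17, 23] and for Markov chains [10]. Without monotonicity no such invariance is available, and existing results use other structure. The noise is additive in [13, 15], and the law of the latent process is known in [1]. Related reconstruction questions for polynomials of Gaussian vectors appear in [2]. Non-invertible transformations are allowed in [6], which concerns prediction.

In this paper we estimate the latent covariance parameters with no structural assumption on the transformation or on the noise. For instance, the data may only record whether $Z(s)$ belongs to an unknown Borel set, with an unknown error probability depending on $Z(s)$. A minimum distance estimator has mean squared error $O(1/n)$ and recovers the transformation up to a reflection (Theorem 3). A one-step correction of it is asymptotically normal, with an estimable covariance matrix (Theorem 4). We know of no earlier rate of convergence in this generality. The usual semiparametric argument, which estimates the nuisance parameter at a rate faster than $n^{-1/4}$, is not available, because even smooth transformations can be estimated at best at a logarithmic rate (Proposition 2).

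Theorems 1 and 2 provide the underlying identifiability result and differential equation. Their starting point is the identity of Plackett [21] and Price [22], which gives relations analogous to the tetrad relations of factor analysis. For $d\ge3$, the six distances between four points vary freely and these relations can be used directly. In the plane there are only five degrees of freedom, and most of the work consists in eliminating derivatives in the unobservable sixth direction. For this we adapt an argument from the theory of filtered rings of differential operators [7, 18]. Removing a nuisance function by a linear annihilator is in the spirit of functional differencing [9].

Section 2 introduces the model, and Section 3 states Theorems 1 and 2. Section 4 treats estimation. Section 5 gives examples and two negative results, and Section 6 concludes. The appendix contains the proofs.

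## 2. General properties of four-point moments

We fix $d\ge2$. The symbols $C_{\inf}>0$ and $C_{\sup}<\infty$ stand for constants that do not depend on the sample size. The standard Gaussian law on $\mathbb R$ is $\gamma$, and analytic means real-analytic.

Let $Z$ be a centered Gaussian process on $\mathbb R^d$ with correlation $k(\|s-s'\|)$ and unit variance. We observe
$$Y(s)=T\big(Z(s),U(s)\big),$$
where $T$ is measurable and the $U(s)$ are independent uniform variables, independent of $Z$. An unknown mean, variance or nugget effect is absorbed in $T$. After applying a fixed Borel injection to the data, we may assume that $Y$ takes values in $[0,1]$.

The function $T$ matters only through the law $\kappa$ of $(Z(s),Y(s))$, which we call the *channel*. The set $\mathcal K$ of channels consists of all laws on $\mathbb R\times[0,1]$ with first marginal $\gamma$. It is compact for weak convergence. The law $\kappa^-$ of $(-Z(s),Y(s))$ gives the same observed process as $\kappa$. We put
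$$f_{\kappa,l}(z)=\mathbb E[Y(s)^l\mid Z(s)=z],\qquad l\in\mathbb N_0=\{0,1,\dots\}.$$
A channel is *informative* if $Y(s)$ and $Z(s)$ are not independent, that is, if some $f_{\kappa,l}$ is not almost everywhere constant. Otherwise the observations are i.i.d. and say nothing about $k$.

**Condition 1.** The function $s\mapsto k(\|s\|)$ is a continuous correlation function on $\mathbb R^d$, and:

i) $k$ is analytic with $k'<0$ on $(0,\infty)$;

ii) $|k(r)|\le C_{\sup}(1+r)^{-2d}$, and the Fourier transform of $k(\|\cdot\|)$ is strictly positive.

Let $\mathcal C$ be the set of quadruples $s=(s_1,\dots,s_4)$ of distinct points. It is open and connected. A quadruple is *aligned* if its points lie on a line in this order. For $\nu\in\mathbb N_0^4$, let
$$M_{k,\kappa,\nu}(s)=\mathbb E\prod_{i=1}^4Y(s_i)^{\nu_i},\qquad M_{k,\kappa}=(M_{k,\kappa,\nu})_\nu .$$
These moments characterize the four-point distributions of $Y$.

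Let $\Omega\subset\mathbb R^6$ be the open convex set of positive definite $4\times4$ correlation matrices. For $R\in\Omega$ and $(Z_1,\dots,Z_4)\sim\mathcal N[0,R]$, put $\Phi_{\kappa,\nu}(R)=\mathbb E\prod_if_{\kappa,\nu_i}(Z_i)$. With $r_{ij}=\|s_i-s_j\|$ and $q_{ij}=r_{ij}^2$, we have
$$M_{k,\kappa,\nu}=\Phi_{\kappa,\nu}\big((k(\sqrt{q_{ij}}))_{i,j}\big).\tag{1}$$
The matrix in (1) belongs to $\Omega$ by Condition 1 ii). Thus (1) defines $M_{k,\kappa,\nu}$ on an open set of vectors $q\in\mathbb R^6$, which contains all those coming from $\mathcal C$. Write $\partial_{ij}=\partial/\partial q_{ij}$, $h(r)=k'(r)/(2r)$ and
$$D=(\partial_{12}\partial_{34},\ \partial_{13}\partial_{24},\ \partial_{14}\partial_{23}),$$
$$v_k=\big(h(r_{12})h(r_{34}),\ h(r_{13})h(r_{24}),\ h(r_{14})h(r_{23})\big).$$
The three entries of $v_k$ are positive.

**Lemma 1.** *Let $k$ satisfy Condition 1. The function $\Phi_{\kappa,\nu}$ is analytic on $\Omega$, and*
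$$DM_{k,\kappa,\nu}=W\,v_k,\qquad\text{where } W=\frac{\partial^2\Phi_{\kappa,\nu}}{\partial R_{12}\,\partial R_{34}}.\tag{2}$$
*If $\nu=(l,l,l,l)$ and $f_{\kappa,l}$ is not constant, then $W$ is non-zero on a dense subset of $\Omega$, and also on a dense set of aligned quadruples.*

We consider a parametric family $\{k_\theta;\theta\in\Theta\}$, with $\Theta$ compact in $\mathbb R^p$. In subscripts we write $\theta$ for $k_\theta$.

**Condition 2.** The map $\theta\mapsto k_\theta$ is injective on $\Theta$. For some open set $\Theta^+\supset\Theta$, the function $k_\theta(r)$ is analytic on $\Theta^+\times(0,\infty)$ and each $k_\theta$ satisfies Condition 1. The constant in Condition 1 is uniform over $\Theta$.

**Condition 3.** For $\theta\in\Theta$ and $t\in\mathbb R^p\setminus\{0\}$, the function
$$\ell_{\theta,t}(r)=t\cdot\nabla_\theta\log|k_\theta'(r)|$$
is not constant. If $d=2$, it is strictly monotone for large $r$.

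Condition 3 is a local identifiability condition. None of the three conditions involves the channel. They are verified for classical families in Section 5.

## 3. Two main technical results

### 3.1. Identifiability from four-point distributions

The first theorem is nonparametric in both the covariance and the channel.

**Theorem 1.** *Let $k$ and $\tilde k$ satisfy Condition 1. Let $\kappa,\tilde\kappa\in\mathcal K$, with $\kappa$ informative. If $M_{k,\kappa}=M_{\tilde k,\tilde\kappa}$ on a non-empty open subset of $\mathcal C$, then $\tilde k=k$ and $\tilde\kappa\in\{\kappa,\kappa^-\}$.*

The proof uses analytic continuation, so it gives no rate. Rates come from the next result.

### 3.2. A differential equation free of the transformation

**Theorem 2.** *Assume Conditions 2 and 3. Let $\mathcal U\subset\mathcal C$ be an open set containing an aligned quadruple. There are linear differential operators $P_\theta$ on $\mathcal U$, of bounded order and with coefficients in $C_c^\infty(\mathbb R^p\times\mathcal U)$, such that for every $\theta\in\Theta$:*

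*i) $P_\theta M_{\theta,\kappa}=0$ for all $\kappa\in\mathcal K$;*

*ii) $(t\cdot\nabla_\theta P_\theta)M_{\theta,\kappa}$ is not identically zero, for all informative $\kappa$ and all $t\ne0$.*

Here $P_\theta$ acts on each component $M_{\theta,\kappa,\nu}$, and $\nabla_\theta$ acts on the coefficients of $P_\theta$ only. Part i) gives estimating equations that are exactly unbiased for every channel. Part ii) says that they detect every direction of change in $\theta$.

**Remark 1.** For $d\ge3$ one can take, up to smooth cutoffs,
$$P_\theta=\frac{\partial_{12}\partial_{34}}{h_\theta(r_{12})h_\theta(r_{34})}-\frac{\partial_{13}\partial_{24}}{h_\theta(r_{13})h_\theta(r_{24})}.\tag{3}$$
For $d=2$, the operator comes from an elimination procedure. We prove that the procedure terminates, but we do not bound the resulting order.

## 4. Estimation

### 4.1. Framework

We use the randomly perturbed grid of [3, 4]. Fix $0<\delta<1/2$. For $g\in\mathbb Z^d$, let $s_g=g+\epsilon_g$, where the $\epsilon_g$ are i.i.d. uniform on $(-\delta,\delta)^d$ and independent of $Z$ and of the noise. We observe $(s_g,Y(s_g))$ for $g\in\{1,\dots,N\}^d$, with $N\ge4$. The true parameters are $(\theta_0,\kappa_0)$. Probabilities include the randomness of the locations.

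Let $\mathbf e=(1,0,\dots,0)$. Let $\mathcal G$ be the set of $g$ such that both $g$ and $g+3\mathbf e$ are observed. Its cardinality $n$ is asymptotically equivalent to the number of observations. The quadruple
$$X_g=(s_{g+(i-1)\mathbf e}-g)_{i=1,\dots,4}$$
is uniform on an open cube $\mathcal U\subset\mathcal C$ whose center is aligned. We define families of random measures on $\mathcal U$ by
$$\mu_g=\Big(\prod_{i=1}^4Y(s_{g+(i-1)\mathbf e})^{\nu_i}\ \delta_{X_g}\Big)_\nu,\qquad \hat M=\frac1n\sum_{g\in\mathcal G}\mu_g .$$
Identifying functions with densities with respect to the uniform law on $\mathcal U$, we have $\mathbb E\mu_g=M_{\theta_0,\kappa_0}$.

We regard the cube as a torus. Let $\mathbb H$ be the Hilbert space of families $u=(u_\nu)$ of real distributions on it, with norm
$$\|u\|_{\mathbb H}^2=\sum_{\nu\in\mathbb N_0^4}\ \sum_{m\in\mathbb Z^{4d}}\frac{\big|\langle u_\nu,e^{\mathrm i\pi m\cdot s/\delta}\rangle\big|^2}{2^{\nu_1+\dots+\nu_4}\,(1+\|m\|^2)^{2d+1}}.\tag{4}$$
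The weights are summable, so $\|\mu_g\|_{\mathbb H}\le C_{\sup}$.

### 4.2. Minimum distance estimation

Let
$$(\hat\theta,\hat\kappa)\in\operatorname*{argmin}_{\theta\in\Theta,\ \kappa\in\mathcal K}\|\hat M-M_{\theta,\kappa}\|_{\mathbb H}.$$
A measurable minimizer exists by compactness and Lemma 7 below. This estimator has no smoothing parameter and does not use $P_\theta$.

**Theorem 3.** *Assume Conditions 2 and 3. Let $\mathcal K_0$ be a compact set of informative channels.*

*i) For all $\theta,\theta_0\in\Theta$, $\kappa\in\mathcal K$ and $\kappa_0\in\mathcal K_0$,*
$$\|M_{\theta,\kappa}-M_{\theta_0,\kappa_0}\|_{\mathbb H}\ge C_{\inf}\|\theta-\theta_0\|.$$

*ii) We have*
$$\sup_{\theta_0\in\Theta,\ \kappa_0\in\mathcal K_0}\mathbb E\|\hat\theta-\theta_0\|^2\le \frac{C_{\sup}}{n}.$$

*iii) If $\kappa_0$ is informative, the Prokhorov distance from $\hat\kappa$ to $\{\kappa_0,\kappa_0^-\}$ tends to zero in probability. If moreover $Y=T(Z)$ without noise, then*
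$$\min_\pm\|f_{\hat\kappa,1}-T(\pm\,\cdot)\|_{L^2(\gamma)}\overset p\to0 .$$

The set $\mathcal K_0$ may be any single informative channel. It may also be the set of all channels for which one of the Hermite coefficients of $f_{\kappa,1}$ of degrees $1,\dots,m$ is at least $c>0$ in absolute value. No smoothness is involved, and the estimator does not depend on $\mathcal K_0$.

### 4.3. Asymptotic normality

Take $P_\theta$ from Theorem 2. Define $\mathbb H'$ as in (4), with the exponent $2d+1$ increased by the order of $P_\theta$. Then $\theta\mapsto P_\theta$ is a smooth family of bounded operators from $\mathbb H$ to $\mathbb H'$. Define linear maps from $\mathbb R^p$ to $\mathbb H'$ by
$$Jt=(t\cdot\nabla P_{\theta_0})M_{\theta_0,\kappa_0},\qquad \hat Jt=(t\cdot\nabla P_{\hat\theta})\hat M .$$
With $*$ the adjoint and $+$ the pseudo-inverse, let
$$\xi_g=-(J^*J)^{+}J^*P_{\theta_0}\mu_g,\qquad \hat\xi_g=-(\hat J^*\hat J)^+\hat J^*P_{\hat\theta}\mu_g .$$
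The one-step estimator and the estimator of its asymptotic covariance are
$$\check\theta=\hat\theta+\frac1n\sum_{g\in\mathcal G}\hat\xi_g,\qquad \hat\Gamma=\frac1n\sum_{\substack{g,g'\in\mathcal G\\ \|g-g'\|\le\log n}}\hat\xi_g\hat\xi_{g'}^\top .$$

**Theorem 4.** *Assume Conditions 2 and 3, and let $\kappa_0$ be informative. The series $\Gamma=\sum_{g\in\mathbb Z^d}\mathbb E[\xi_0\xi_g^\top]$ converges absolutely, and as $n\to\infty$,*
$$\sqrt n\,(\check\theta-\theta_0)\overset{\mathcal L}\to\mathcal N[0,\Gamma],\qquad\hat\Gamma\overset p\to\Gamma .$$

## 5. Illustration

**Lemma 2.** *Conditions 2 and 3 hold, for every $d\ge2$ and every compact set of parameters, for the Matérn family*
$$k_\theta(r)=\frac{2^{1-\theta_2}}{\Gamma(\theta_2)}(\theta_1r)^{\theta_2}K_{\theta_2}(\theta_1r),\qquad\theta\in(0,\infty)^2,$$
*and for the family $k_\theta(r)=\exp(-(\theta_1r)^{\theta_2})$, with $\theta_1>0$ and either $\theta_2\in(0,2)$ or $\theta_2=2$ fixed.*

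Four points cannot be replaced by three. In particular, no method based only on the laws of pairs or triples works in the generality of Theorem 3.

**Proposition 1.** *There are a family satisfying Conditions 2 and 3 on $\Theta=[1/2,3/4]$, and informative binary channels $\kappa_\theta$, such that the three-point distributions under $(k_\theta,\kappa_\theta)$ do not depend on $\theta$.*

The channel is much harder to estimate than $\theta_0$, for the same reason as in Gaussian deconvolution [14].

**Proposition 2.** *Assume Condition 2, let $\theta_0$ be known, and let $m\ge1$ be an integer. Consider the binary channels for which $f=f_{\kappa,1}$ has its first $m$ derivatives bounded by $1$ and $\int zf\,d\gamma\ge1/10$. No estimator of $f$, even up to reflection, has $L^2(\gamma)$ error $o_p((\log n)^{-m/2})$ uniformly over this class.*

Theorem 3 ii) holds uniformly over the same class.

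## 6. Conclusion

In dimension at least two, the latent covariance parameters of a transformed Gaussian process can be estimated at the same rate as if the process were observed directly. This holds for every informative transformation.

Several questions remain. The argument gives nothing for $d=1$, and it uses isotropy and the irregularity of the locations. We do not claim that $\check\theta$ is efficient, and we have not studied computation or finite-sample accuracy. An explicit planar operator $P_\theta$ would be needed to implement Theorem 4 for $d=2$.

## Appendix A. Proofs

### A.1. Technical results

On $\{q\in\mathbb R^6:q_{14}>0\}$ we use the analytic coordinates $x=(x_2,x_3,x_4)$ and $(a,b,c)$ given by
$$x_4=\sqrt{q_{14}},\qquad x_2=\frac{q_{12}+q_{14}-q_{24}}{2x_4},\qquad x_3=\frac{q_{13}+q_{14}-q_{34}}{2x_4},$$
$$a=q_{12}-x_2^2,\qquad b=\tfrac12(q_{12}+q_{13}-q_{23})-x_2x_3,\qquad c=q_{13}-x_3^2 .$$
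For the planar quadruple $(0,0),(x_2,y_2),(x_3,y_3),(x_4,0)$, we get $(a,b,c)=(y_2^2,y_2y_3,y_3^2)$. Hence planar quadruples correspond to
$$\Delta:=ac-b^2=0,\qquad a,c\ge0 .$$
Aligned quadruples correspond to $a=b=c=0$ and $0<x_2<x_3<x_4$. We identify them with the connected set of such $x$.

For differential operators of order at most two with analytic coefficients, we write $Q\approx Q'$ if no term of $Q-Q'$ contains two derivatives in $(a,b,c)$. Let
$$\Box=\partial_a\partial_c-\tfrac14\partial_b^2,\qquad\mathbf 1=(1,1,1),$$
$$\omega=\big(x_2(x_4-x_3),\ -x_3(x_4-x_2),\ x_4(x_3-x_2)\big).$$

**Lemma 3.** *Near the aligned quadruples, $D\approx\mathbf 1L+\eta\,\Box$. Here $\eta=\eta(x)$ is such that $(\mathbf 1,\eta,\omega)$ is an orthogonal basis of $\mathbb R^3$. The operator $L$ is a quadratic form in $\partial_a,\partial_b,\partial_c$, with coefficients depending on $x$ only, and $L\Delta=0$.*

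*Proof.* Put $\alpha=x_2/x_4$, $\beta=x_3/x_4$, $\bar\alpha=1-\alpha$ and $\bar\beta=1-\beta$. Modulo vector fields in the $x$ directions, the chain rule gives
$$\begin{aligned}
\partial_{12}&\equiv\bar\alpha\partial_a+\tfrac12\bar\beta\partial_b, & \partial_{34}&\equiv\beta\partial_c+\tfrac12\alpha\partial_b,\\
\partial_{13}&\equiv\bar\beta\partial_c+\tfrac12\bar\alpha\partial_b, & \partial_{24}&\equiv\alpha\partial_a+\tfrac12\beta\partial_b,\\
\partial_{23}&\equiv-\tfrac12\partial_b, & \partial_{14}&\equiv-\alpha\bar\alpha\partial_a-\beta\bar\beta\partial_c-\tfrac12\sigma\partial_b,
\end{aligned}\tag{5}$$
where $\sigma=\bar\alpha\beta+\alpha\bar\beta$. Multiplying, we find
$$D\approx\mathbf 1L_0+(\bar\alpha\beta,\alpha\bar\beta,0)\,\Box,\qquad L_0=\tfrac12\alpha\bar\alpha\,\partial_a\partial_b+\tfrac12\beta\bar\beta\,\partial_b\partial_c+\tfrac14\sigma\,\partial_b^2 .$$
Take $L=L_0+\frac\sigma3\Box$ and $\eta=(\bar\alpha\beta,\alpha\bar\beta,0)-\frac\sigma3\mathbf 1$. Since $L_0\Delta=-\sigma/2$ and $\Box\Delta=3/2$, we have $L\Delta=0$. Orthogonality follows from $\omega=x_4^2(\alpha\bar\beta,-\bar\alpha\beta,\beta-\alpha)$, and none of the three vectors vanishes. ∎

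**Lemma 4.** *Let $G$ be analytic in $q$ near an aligned quadruple, and suppose that it vanishes on planar quadruples. Then, near this point:*

*i) $\mathbf 1\cdot DG=\omega\cdot DG=0$ on aligned quadruples;*

*ii) if $QG=0$ for some $Q\approx\Box$, then $G=0$.*

*Proof.* Weierstrass division in $b$ gives $G=\Delta u+G_0(x,a,c)+b\,G_1(x,a,c)$, with $u,G_0,G_1$ analytic. Taking $b=\pm\sqrt{ac}$ shows that $G_0$ and $G_1$ vanish for small $a,c>0$, hence identically. Thus $G=\Delta u$. At $a=b=c=0$, Lemma 3 gives $DG=\frac32u\,\eta$, which proves i).

Suppose that $G\neq0$, and expand it in homogeneous polynomials in $(a,b,c)$. The operator $Q-\Box$ lowers the degree by at most one, so $\Box$ annihilates the lowest non-zero term. For a suitable $x$, this term is $\Delta^mw$, with $m\ge1$ and $w$ a homogeneous polynomial not divisible by $\Delta$. For every homogeneous polynomial $w'$, Euler's identity gives $\Box(\Delta w')=\Delta\Box w'+(\deg w'+\frac32)w'$. By induction,
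$$0=\Box(\Delta^mw)=m\big(m+\deg w+\tfrac12\big)\Delta^{m-1}w+\Delta^m\Box w .$$
So $\Delta$ divides $w$, a contradiction. ∎

On aligned quadruples, define the analytic function
$$\Lambda_k(x)=\frac{\omega\cdot v_k}{\mathbf 1\cdot v_k}.$$
At $x=(r,r',r+r')$ with $0<r<r'$, we have $\omega=(r^2,-r'^2,r'^2-r^2)$, and hence
$$(\Lambda_k-\omega_3)\,\mathbf 1\cdot v_k=(2r^2-r'^2)\,h(r)^2-(2r'^2-r^2)\,h(r')^2 .\tag{6}$$

**Lemma 5.** *Let $k$ satisfy Condition 1. Then $\Lambda_k\ne0$ on a dense set. Moreover, there are arbitrarily large $r$ for which (6) vanishes at some $r'\in(r,\sqrt2\,r)$.*

*Proof.* At $x=(1,r',1+r')$,
$$4\,\omega\cdot v_k=k'(1)^2-k'(r')^2+k'(r'-1)k'(r'+1).$$
This is positive for some $r'$, because $k'$ is negative and integrable. Analyticity gives the first claim.

There are arbitrarily large $r$ with $(r^3h)'(r)>0$. Otherwise $r^2k'(r)$ would be eventually non-increasing, so that $k(r)\ge C_{\inf}/r$ for large $r$, contradicting Condition 1 ii). For such an $r$, the right side of (6) vanishes at $r'=r$, with derivative $-2r^{-1}h(r)(r^3h)'(r)>0$ in $r'$. It is negative at $r'=\sqrt2\,r$, so it vanishes in between. ∎

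Near an aligned quadruple where $\Lambda_k\ne0$, define
$$Q_1=\frac1{\|\eta\|^2}\Big(\eta-\frac{\eta\cdot v_k}{\omega\cdot v_k}\,\omega\Big)\cdot D,\qquad Q_2=\frac13\Big(\mathbf 1-\frac{\mathbf 1\cdot v_k}{\omega\cdot v_k}\,\omega\Big)\cdot D .\tag{7}$$
Both coefficient vectors are orthogonal to $v_k$. By (2) and Lemma 3,
$$Q_1M_{k,\kappa}=Q_2M_{k,\kappa}=0\quad\text{for all }\kappa,\qquad Q_1\approx\Box,\qquad Q_2\approx L .\tag{8}$$

Lemma 4 i) shows that $Q_2M$ is determined by planar data at aligned quadruples. These form a null set, which is not enough for the rate $n^{1/2}$. The next lemma extends the equation to an open set of planar quadruples. We substitute
$$a=\rho,\qquad b=\rho\varphi,\qquad c=\rho(\varphi^2+\tau),$$
so that $\Delta=\rho^2\tau$. Points with $\tau=0$ and $\rho\ge0$ are planar. We write $O(\rho^l)$ for $\rho^l$ times an analytic function of $(x,\varphi,\rho,\theta)$.

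**Lemma 6.** *Assume Condition 2. Let $\theta^*\in\Theta$ and $\Lambda_{\theta^*}(x^*)\ne0$, and let $Q_1,Q_2$ be given by (7) with $k=k_\theta$. There are an open box $B\times\Theta'$ around $(x,\varphi,\rho,\theta)=(x^*,-1,0,\theta^*)$ and a differential operator $P_\theta$ in $(x,\varphi,\rho)$, with coefficients analytic on this box, such that the following holds. For every $M$ analytic in $q$ near the planar quadruples, with $u_0=M|_{\tau=0}$, on $B\cap\{\rho\ge0\}$:*

*i) if $Q_1M=Q_2M=0$ for a value $\theta\in\Theta'$, then $P_\theta u_0=0$;*

*ii) $P_\theta u_0=\rho^2\,(Q_2M)|_{a=b=c=0}+O(\rho^3)$.*

*Proof.* Let $\mathcal O$ be the ring of germs of analytic functions of $(x,\varphi,\rho,\theta)$ at the base point. Let $\mathcal V$ be the ring of operators generated by $\mathcal O$, $\partial_{x_2},\partial_{x_3},\partial_{x_4}$, $\partial_\varphi$ and $\mathcal E=\rho\partial_\rho$. We have $\rho\mathcal V=\mathcal V\rho$ and $[\mathcal E,\mathcal V]\subset\rho\mathcal V$, and $\mathcal V$ preserves each ideal $\rho^l\mathcal O$. For the filtration by order, the graded ring of $\mathcal V$ is a polynomial ring over the Noetherian ring $\mathcal O$. Hence $\mathcal V$ is left Noetherian (see [7]).

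*Step 1: eliminating the second derivative in $\tau$.* We have
$$\rho\partial_a=\mathcal E-\varphi\partial_\varphi+(\varphi^2-\tau)\partial_\tau,\qquad\rho\partial_b=\partial_\varphi-2\varphi\partial_\tau,\qquad\rho\partial_c=\partial_\tau .$$
Since $\rho^2\Box=(\rho\partial_a-1)(\rho\partial_c)-\frac14(\rho\partial_b)^2$, this gives
$$\rho^2\Box=(\mathcal E-\tfrac12)\partial_\tau-\tau\partial_\tau^2-\tfrac14\partial_\varphi^2 .$$
If $Q\approx0$, then $\rho^2Q=\rho(B_0+B_1\partial_\tau)$, where $B_0,B_1$ are operators in $\partial_x,\partial_\varphi,\mathcal E$ with analytic coefficients.

Put $u_l=\partial_\tau^lM|_{\tau=0}$, and let $(\cdot)$ denote elements of $\mathcal V$ that do not depend on $M$. From $Q_1\approx\Box$ and $Q_2\approx L$, we get
$$\begin{aligned}
S_1&:=\rho^2Q_1M|_{\tau=0}=Au_1+(\cdot)u_0, && A\in\mathcal E-\tfrac12+\rho\mathcal V,\\
S_2&:=\partial_\tau(\rho^2Q_1M)|_{\tau=0}=A'u_2+(\cdot)u_1+(\cdot)u_0, && A'\in\mathcal E-\tfrac32+\rho\mathcal V,\\
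S_3&:=\rho^2Q_2M|_{\tau=0}=\lambda u_2+(\cdot)u_1+(\cdot)u_0 .
\end{aligned}$$
Here $\lambda$ is obtained by substituting $(\varphi^2,-2\varphi,1)$ for $(\partial_a,\partial_b,\partial_c)$ in $L$. This substitution annihilates $\Box$, so the first line of (5) gives $\lambda=(\bar\alpha\varphi^2-\bar\beta\varphi)(\beta-\alpha\varphi)$. This is positive at $\varphi=-1$. Therefore
$$N_0:=S_2-A'\lambda^{-1}S_3=G_0u_1+H_0u_0,\qquad G_0,H_0\in\mathcal V .$$

*Step 2: eliminating the first derivative in $\tau$.* Define recursively
$$N_{l+1}=(\mathcal E-\tfrac12-l)N_l-G_lS_1,\qquad G_{l+1}=(\mathcal E-\tfrac12-l)G_l-G_lA .\tag{9}$$
Then $N_l=G_lu_1+H_lu_0$, with $H_l\in\mathcal V$ independent of $M$. Moreover $G_l\in\rho^l\mathcal V$. Indeed, if $G_l=\rho^lG_l'$ with $G_l'\in\mathcal V$, then
$$G_{l+1}=\rho^l\big([\mathcal E,G_l']-G_l'(A-\mathcal E+\tfrac12)\big)\in\rho^{l+1}\mathcal V .$$
By the Noetherian property, there is $m\ge1$ such that $G_m'$ lies in the left ideal generated by $G_0',\dots,G_{m-1}'$. Multiplying by $\rho^m$ gives $G_m=\sum_{l<m}C_lG_l$ with $C_l\in\rho^{m-l}\mathcal V\subset\rho\mathcal V$. Hence $u_1$ cancels in
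$$N_m-\sum_{l<m}C_lN_l=\Big(H_m-\sum_{l<m}C_lH_l\Big)u_0=:\tilde P_\theta u_0 .\tag{10}$$
If $Q_1M=Q_2M=0$, then all the $S_i$ and $N_l$ vanish. So $\tilde P_\theta$ satisfies i).

*Step 3: the leading term survives.* For general $M$, let $w_i(x,\theta)=(Q_iM)|_{a=b=c=0}$. Since $\partial_\tau=\rho\partial_c$,
$$S_1=\rho^2w_1+O(\rho^3),\qquad S_2=O(\rho^3),\qquad S_3=\rho^2w_2+O(\rho^3).$$
Consequently
$$N_0=-\tfrac12\lambda^{-1}\rho^2w_2+O(\rho^3).\tag{11}$$
Apply (11) to the function $w(x,\theta)\Delta$ in place of $M$, with $w$ analytic. For this function, $u_0=0$ and $u_1=\rho^2w$, while $w_2=0$ because $L\Delta=0$. Thus $G_0(\rho^2w)=O(\rho^3)$. Since $A(\rho^2w)=\frac32\rho^2w+O(\rho^3)$, (9) gives $G_l(\rho^2w)=O(\rho^3)$ for every $l$.

Returning to general $M$, we obtain $G_lS_1=O(\rho^3)$. By (9) and (11),
$$N_l=c_l\,\lambda^{-1}\rho^2w_2+O(\rho^3),\qquad c_l=-\frac12\prod_{i=0}^{l-1}\Big(\frac32-i\Big)\ne0 .$$
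In (10), each $C_lN_l$ is $O(\rho^3)$. Hence $P_\theta=c_m^{-1}\lambda\tilde P_\theta$ satisfies i) and ii). The operators used involve finitely many germs, none of which depends on $M$. All the identities therefore hold on a common box $B\times\Theta'$. ∎

**Lemma 7.** *Under Condition 2, the map $(\theta,\kappa)\mapsto M_{\theta,\kappa}$ is continuous from $\Theta\times\mathcal K$ to $\mathbb H$.*

*Proof.* Let $(\theta_i,\kappa_i)\to(\theta,\kappa)$. Then $\int\phi f_{\kappa_i,l}\,d\gamma\to\int\phi f_{\kappa,l}\,d\gamma$ for bounded continuous $\phi$. As $0\le f_{\kappa_i,l}\le1$, this extends to all $\phi\in L^1(\gamma)$. By density of sums of product functions, the fourfold tensor products converge weak-$*$ in $L^\infty(\mathbb R^4)$. For fixed $s$, the Gaussian densities in (1) converge in $L^1(\mathbb R^4)$. So $M_{\theta_i,\kappa_i,\nu}(s)\to M_{\theta,\kappa,\nu}(s)$. Dominated convergence in (4) completes the proof. ∎

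The last lemma follows the arguments of [4, 5].

**Lemma 8.** *Assume Condition 2. The following statements hold uniformly in $(\theta_0,\kappa_0)\in\Theta\times\mathcal K$.*

*i) Given the locations, the covariance matrix of any finite subfamily of $(Z(s_g))$ has smallest eigenvalue at least a constant $\lambda_0>0$.*

*ii) The field $(\epsilon_g,Y(s_g))_{g\in\mathbb Z^d}$ is stationary. Its strong mixing coefficient between a finite set $I$ and any set $I'$ at distance at least $r\ge1$ is at most $C_{\sup}|I|^{1/2}r^{-3d/2}$.*

*iii) $\mathbb E\|\hat M-M_{\theta_0,\kappa_0}\|_{\mathbb H}^2\le C_{\sup}/n$.*

*Proof.* Take an even Schwartz function $\phi$ with $\phi(0)=1$ and with non-negative, compactly supported Fourier transform. The locations are $(1-2\delta)$-separated. After rescaling $\phi$, we therefore have $\sum_{g'\ne g}|\phi(s_g-s_{g'})|\le1/2$ for all $g$ and all realizations. The matrices $(\phi(s_g-s_{g'}))$ then have eigenvalues at least $1/2$. The Fourier transform of $k_\theta(\|\cdot\|)$ is positive and jointly continuous, so it dominates $C_{\inf}\hat\phi$ uniformly over $\Theta$. This gives i).

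Stationarity follows from that of $Z$. Now condition on the locations and on the noise variables. For jointly Gaussian families, the strong mixing coefficient is at most the largest correlation between linear combinations [19]. By i), this is at most $\lambda_0^{-1}$ times the Frobenius norm of the cross-covariance matrix. Condition 1 ii) bounds that norm by $C_{\sup}|I|^{1/2}r^{-3d/2}$. The conditional probabilities of events indexed by $I$ and by $I'$ depend on disjoint sets of conditioning variables, so they are independent. Averaging gives ii).

Each Fourier coefficient of $\mu_{g}$ is a function of four sites, of modulus at most one. By ii), its covariances are summable over $\mathbb Z^d$, uniformly in $\nu$ and $m$. Summing in (4) gives iii). ∎

### A.2. Proofs of the main results

**Proof of Lemma 1.** Let $p_R$ be the density of $\mathcal N[0,R]$. For complex symmetric $R$ near a point of $\Omega$, the real part of $R^{-1}$ is positive definite. The integral of $p_R$ against a bounded function is therefore holomorphic in $R$, and may be differentiated under the integral sign. Taking Fourier transforms gives the Plackett–Price identity
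$$\frac{\partial p_R}{\partial R_{ij}}=\frac{\partial^2p_R}{\partial z_i\partial z_j},\qquad i<j.\tag{12}$$
The three mixed derivatives of $p_R$ associated with the three pairings of $\{1,2,3,4\}$ thus all equal $\partial_{z_1}\partial_{z_2}\partial_{z_3}\partial_{z_4}p_R$. The chain rule in (1) gives (2).

Let $f=f_{\kappa,l}$ be non-constant, and let $\mathrm{He}_m$ be the Hermite polynomials. By Mehler's formula, for a standard Gaussian pair with correlation $z$,
$$F(z):=\mathbb E[f(Z_1)f(Z_2)]=\sum_{m\ge0}\frac{z^m}{m!}\Big(\int f\,\mathrm{He}_m\,d\gamma\Big)^2 .\tag{13}$$
Hence $F'>0$ on $(0,1)$. If $R_{12}$ and $R_{34}$ are the only non-zero correlations, then $\Phi_{\kappa,\nu}=F(R_{12})F(R_{34})$. Along the aligned quadruples $x=(1,r,1+r)$, it follows that $W\to F'(k(1))^2>0$ as $r\to\infty$. Both density claims now follow from analyticity and connectedness. ∎

**Proof of Theorem 1.** By analyticity, $M_{k,\kappa}=M_{\tilde k,\tilde\kappa}$ on all of $\mathcal C$, and in particular on planar quadruples. Tildes refer to $(\tilde k,\tilde\kappa)$. Fix $l$ such that $f_{\kappa,l}$ is not constant.

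*Step 1: two-point moments.* Taking $\nu=(l,l,0,0)$ gives $F(k(r))=\tilde F(\tilde k(r))$ for $r>0$, with $F$ as in (13). Thus $\tilde F$ is not constant, and letting $r\to\infty$ gives $\tilde F(0)=F(0)$. Near zero, write $\tilde F-\tilde F(0)=\phi^m$, with $\phi$ analytic, $\phi(0)=0$ and $\phi'(0)>0$. For large $r$,
$$\tilde k(r)=\psi(k(r)),\qquad\psi(z)=\phi^{-1}\big((F(z)-F(0))^{1/m}\big).$$
The function $\psi$ is a convergent power series in $z^{1/m}$, with $\psi(0)=0$.

*Step 2: the covariance.* Take $\nu=(l,l,l,l)$, and apply Lemma 4 i) to $M_{k,\kappa,\nu}-M_{\tilde k,\tilde\kappa,\nu}$. By (2), on aligned quadruples,
$$W\,\mathbf 1\cdot v_k=\tilde W\,\mathbf 1\cdot v_{\tilde k},\qquad W\,\omega\cdot v_k=\tilde W\,\omega\cdot v_{\tilde k}.$$
So $\Lambda_k=\Lambda_{\tilde k}$ wherever $W\ne0$, and hence everywhere by Lemma 1.

For the pairs $r<r'$ of Lemma 5, (6) therefore vanishes for both $k$ and $\tilde k$. This gives $\tilde h(r)/h(r)=\tilde h(r')/h(r')$, that is, $\psi'(k(r))=\psi'(k(r'))$. By Rolle's theorem, $\psi''$ has zeros accumulating at $0$. But $z^2\psi''(z)$ is a convergent power series in $z^{1/m}$, so it vanishes identically. Thus $\tilde k$ is a constant multiple of $k$ for large $r$, and then for all $r>0$ by analyticity. Continuity at $0$ gives $\tilde k=k$.

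*Step 3: the channel.* Fix an aligned quadruple with $\Lambda_k\ne0$. For every $\nu$, the difference $M_{k,\kappa,\nu}-M_{k,\tilde\kappa,\nu}$ is annihilated by $Q_1$, by (8). By Lemma 4 ii), it vanishes on an open subset of $\mathbb R^6$. Since $k'<0$, the map $q\mapsto R$ is open. Hence $\Phi_{\kappa,\nu}=\Phi_{\tilde\kappa,\nu}$ on $\Omega$.

Let $\mathbf c_m=(\int f_{\kappa,l}\,\mathrm{He}_m\,d\gamma)_{l\in\mathbb N_0}$. Differentiate $\Phi_{\kappa,\nu}$ at the identity matrix, $e_{ij}=e_{ji}$ times in each $R_{ij}$. By (12),
$$\mathbf c_{m_1}\otimes\dots\otimes\mathbf c_{m_4}=\tilde{\mathbf c}_{m_1}\otimes\dots\otimes\tilde{\mathbf c}_{m_4},\qquad m_i=\sum_{j\ne i}e_{ij}.$$
The entry of index $l=0$ in $\mathbf c_0$ and in $\tilde{\mathbf c}_0$ is $1$, so $\tilde{\mathbf c}_0=\mathbf c_0$. The degrees $(m,m,0,0)$ then give $\tilde{\mathbf c}_m=\sigma_m\mathbf c_m$, with $\sigma_m=\pm1$ and $\sigma_0=1$.

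Let $m\le m'$ have the same parity, with $\mathbf c_m$ and $\mathbf c_{m'}$ non-zero. Choose
$$e_{12}=m,\qquad e_{13}=e_{14}=0,\qquad e_{23}=e_{24}=\frac{m'-m}2,\qquad e_{34}=\frac{m'+m}2.$$
The degrees are $(m,m',m',m')$, so $\sigma_m=\sigma_{m'}$. Hence there is a single sign such that $\tilde{\mathbf c}_m=(\pm1)^m\mathbf c_m$ for all $m$. This means that $f_{\tilde\kappa,l}(z)=f_{\kappa,l}(\pm z)$ almost everywhere, for all $l$. Since moments determine laws on $[0,1]$, we get $\tilde\kappa\in\{\kappa,\kappa^-\}$. ∎

**Proof of Theorem 2.** Fix $\theta^*\in\Theta$. We first construct $P_\theta$ for $\theta$ in a neighborhood $\Theta'$ of $\theta^*$, on a non-empty open set $\mathcal U'\subset\mathcal U$. We show that i) holds, and that ii) holds on every non-empty open subset of $\mathcal U'$. To check ii), let $\theta_0\in\Theta'\cap\Theta$, $t\ne0$ and $\ell=\ell_{\theta_0,t}$. Let $M=M_{\theta_0,\kappa,\nu}$, where $\nu=(l,l,l,l)$ and $f_{\kappa,l}$ is not constant.

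*The case $d\ge3$.* The map $s\mapsto q$ is a submersion at affinely independent quadruples. Let $\mathcal U'$ be a ball on which $q$ is part of an analytic coordinate system, and define $P_\theta$ by (3) in these coordinates. Then (2) gives i), as well as
$$(t\cdot\nabla P_{\theta_0})M=W\,\big(\ell(r_{13})+\ell(r_{24})-\ell(r_{12})-\ell(r_{34})\big).$$
By Lemma 1 and Condition 3, each of these two analytic factors is non-zero on a dense open set.

*The case $d=2$.* By Lemma 5, $\mathcal U$ contains an aligned quadruple $s^*$ with $\Lambda_{\theta^*}(x^*)\ne0$. Take $B$, $\Theta'$ and $P_\theta$ from Lemma 6. Where $y_2>0$, we have $\rho=y_2^2$ and $\varphi=y_3/y_2$. There, $(x,\varphi,\rho)$, the position of $s_1$ and the direction of $s_4-s_1$ form a coordinate system. Thus $P_\theta$ is a differential operator on the non-empty open set $\mathcal U'$ of quadruples near $s^*$ with $y_2>0$ and $(x,\varphi,\rho)\in B$.

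Part i) follows from (8) and Lemma 6 i). By Lemma 6 ii), (7) and (2),
$$P_\theta M=\frac{\rho^2}3\,W\,(\mathbf 1\cdot v_{\theta_0})\Big(1-\frac{\Lambda_{\theta_0}}{\Lambda_\theta}\Big)+O(\rho^3),$$
where the coefficient of $\rho^2$ is evaluated at the aligned quadruple $x$. Therefore
$$(t\cdot\nabla P_{\theta_0})M=\frac{\rho^2}3\,W\,(\mathbf 1\cdot v_{\theta_0})\,\frac{t\cdot\nabla\Lambda_{\theta_0}}{\Lambda_{\theta_0}}+O(\rho^3).\tag{14}$$
Take $r<r'$ from Lemma 5 for $k_{\theta_0}$, large enough that $\ell(r)\ne\ell(r')$. Both sides of (6) vanish at $\theta_0$. Differentiating (6) in $\theta$ gives
$$(\mathbf 1\cdot v_{\theta_0})\ t\cdot\nabla\Lambda_{\theta_0}=2(2r^2-r'^2)\,h_{\theta_0}(r)^2\big(\ell(r)-\ell(r')\big)\ne0 .$$
So the analytic function $t\cdot\nabla\Lambda_{\theta_0}$ is non-zero on a dense open set of $x$. The same is true of $W$. Thus (14) is analytic and not identically zero on the connected set $B\cap\{\rho>0\}$, and it vanishes on no open subset.

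*Patching.* Cover $\Theta$ by finitely many such neighborhoods $\Theta_i'$, with operators $P^{(i)}_\theta$ on $\mathcal U_i'$. Choose $\zeta_i\in C_c^\infty(\Theta_i')$ with no common zero in $\Theta$. Choose non-zero $\chi_i\in C_c^\infty(\mathcal U_i')$ with disjoint supports. Then
$$P_\theta=\sum_i\zeta_i(\theta)\,\chi_i\,P_\theta^{(i)}$$
satisfies i). In ii), the terms containing $\nabla\zeta_i$ vanish by i). What remains is non-zero somewhere on the support of $\chi_i$, for any $i$ with $\zeta_i(\theta_0)\ne0$. ∎

**Proof of Theorem 3.** Suppose that i) fails. Then there are $M_i=M_{\theta_i,\kappa_i}$ and $M_i'=M_{\theta_i',\kappa_i'}$, with $\kappa_i'\in\mathcal K_0$ and $\theta_i\ne\theta_i'$, such that
$$\|M_i-M_i'\|_{\mathbb H}=o(\|\theta_i-\theta_i'\|).$$
Along a subsequence, all four parameters converge, and $(\theta_i-\theta_i')/\|\theta_i-\theta_i'\|\to t\neq0$. The limit $\kappa'$ of $\kappa_i'$ is informative. By Lemma 7, Theorem 1 and the injectivity in Condition 2, $\theta_i$ and $\theta_i'$ have the same limit $\theta'$. By Theorem 2 i),
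$$\frac{P_{\theta_i}(M_i'-M_i)}{\|\theta_i-\theta_i'\|}=\frac{P_{\theta_i}-P_{\theta_i'}}{\|\theta_i-\theta_i'\|}\,M_i' .$$
In $\mathbb H'$, the left side tends to zero and the right side tends to $(t\cdot\nabla P_{\theta'})M_{\theta',\kappa'}$. This contradicts Theorem 2 ii).

By definition of the estimator,
$$\|M_{\hat\theta,\hat\kappa}-M_{\theta_0,\kappa_0}\|_{\mathbb H}\le2\|\hat M-M_{\theta_0,\kappa_0}\|_{\mathbb H}.\tag{15}$$
With i) and Lemma 8 iii), this proves ii).

By compactness, Lemma 7 and Theorem 1, the left side of (15) is bounded away from zero when $\hat\kappa$ lies outside a given neighborhood of $\{\kappa_0,\kappa_0^-\}$. This proves the first part of iii). For the second part, let $\kappa_i\to\kappa_0$, where $f_{\kappa_0,l}=T^l$. Jensen's inequality and the convergence in the proof of Lemma 7 give
$$\int(f_{\kappa_i,1}-T)^2d\gamma\le\int\big(f_{\kappa_i,2}-2Tf_{\kappa_i,1}+T^2\big)d\gamma\to0 .$$
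The same argument applies to $\kappa_0^-$. ∎

**Proof of Theorem 4.** By Theorem 2, $J$ is injective and $\mathbb E\xi_g=0$. By Theorem 3 and Lemma 8, each of $\hat\theta-\theta_0$, $\hat J-J$ and $P_{\theta_0}\hat M$ is $O_p(n^{-1/2})$. Taylor's formula gives, in $\mathbb H'$,
$$P_{\hat\theta}\hat M=P_{\theta_0}\hat M+J(\hat\theta-\theta_0)+O_p(n^{-1}).$$
It follows that
$$\check\theta-\theta_0=\frac1n\sum_{g\in\mathcal G}\xi_g+O_p(n^{-1}).$$

We use Bolthausen's theorem [8] in the following form. Consider a bounded, centered, stationary real field on $\mathbb Z^d$. Let $\alpha_{i,j}(r)$ be its strong mixing coefficient between sets of at most $i$ and $j$ sites at distance at least $r$. Suppose that:

- $\sum_rr^{d-1}\alpha_{i,j}(r)<\infty$ for $i+j\le4$;
- $\alpha_{1,\infty}(r)=o(r^{-d})$;
- $\sum_rr^{d-1}\alpha_{1,1}(r)^{3/4}<\infty$.

Then the covariances are absolutely summable. The sum of the field over $\mathcal G$, divided by $\sqrt n$, converges to a centered Gaussian law whose variance is the sum of the covariances. When this variance is zero, the convergence holds in $L^2$.

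Each $\xi_g$ is a bounded function of four neighboring sites. By Lemma 8 ii), all the coefficients above are $O(r^{-3d/2})$ for the field $t\cdot\xi_g$. The Cramér–Wold device gives the asymptotic normality.

Finally, $\max_g\|\hat\xi_g-\xi_g\|=O_p(n^{-1/2})$. For a lag $g'$ with $\|g'\|\le\log n$, consider $n^{-1}\sum_g\xi_g\xi_{g+g'}^\top$, summed over $g$ with $g,g+g'\in\mathcal G$. By Lemma 8 ii), its entries have variance $O((\log n)^d/n)$. Its mean is $\mathbb E[\xi_0\xi_{g'}^\top]+O((\log n)/N)$. Summing over the $O((\log n)^d)$ lags gives $\hat\Gamma\overset p\to\Gamma$. ∎

**Proof of Lemma 2.** Condition 2 follows from standard properties of these families. For the Matérn family, $k_\theta'(r)=-C(\theta)\,r^{\theta_2}K_{\theta_2-1}(\theta_1r)$ with $C(\theta)>0$. The large-argument expansions of the Bessel function and its derivative give
$$\frac{k_\theta''(r)}{k_\theta'(r)}=-\theta_1+\frac{\theta_2-1/2}{r}+O(r^{-2}),$$
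uniformly for $\theta$ in a complex neighborhood of any given parameter. By Cauchy's formula, $\ell_{\theta,t}'(r)=-t_1+t_2/r+O(r^{-2})$. For the second family,
$$\ell_{\theta,t}(r)=\text{constant}+t_2\log r-(\theta_1r)^{\theta_2}\big(t_1\theta_2/\theta_1+t_2\log(\theta_1r)\big).$$
In both cases, for $t\ne0$, the derivative $\ell'_{\theta,t}$ has no zero for large $r$. ∎

**Proof of Proposition 1.** Let $k(r)=e^{-r}$, $A(r)=\arcsin k(r)$, $b_\theta=\sin(\theta\pi/2)$ and
$$k_\theta=\frac{\sin(\theta A)}{b_\theta},\qquad0<\theta<1 .$$
The function $\sin(\theta\arcsin z)$ is odd. Its Taylor coefficients satisfy $c_1=\theta$ and $c_{m+2}=c_m(m^2-\theta^2)/((m+1)(m+2))$. So $k_\theta$ is a convex combination of odd powers of $k$, and it satisfies Condition 1 uniformly in $\theta$. Moreover,
$$\partial_\theta\log|k_\theta'(r)|=C(\theta)-A(r)\tan(\theta A(r))$$
is strictly increasing in $r$. This gives Condition 3. It also shows that $k_\theta'(2)/k_\theta'(1)$ is strictly increasing in $\theta$, which gives injectivity.

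Define $\kappa_\theta$ by
$$2Y-1=V\operatorname{sign}\big(\sqrt{b_\theta}\,Z+\sqrt{1-b_\theta}\,V'\big),$$
where $V'$ is standard Gaussian and $V=\pm1$ has mean $(2\theta)^{-1/2}$. These variables are independent of each other, of $Z$, and across sites. The channel is informative. By symmetry, products of $2Y-1$ over one or three distinct sites have mean zero. Over two sites at distance $r$, the mean is
$$\frac1{2\theta}\cdot\frac2\pi\arcsin\big(b_\theta k_\theta(r)\big)=\frac{A(r)}\pi .$$
These means determine the three-point distributions, and they do not depend on $\theta$. ∎

**Proof of Proposition 2.** With $\lambda_0$ from Lemma 8, let $w=2\sqrt{(\log n)/\lambda_0}$ and
$$f_\pm(z)=\tfrac12+\tfrac14\sin z\pm\tfrac14w^{-m}\sin(wz).$$
For large $n$, both functions belong to the class. Their $L^2(\gamma)$ distance, even after reflecting one of them, is at least $C_{\inf}w^{-m}$.

Given the locations, Lemma 8 i) allows us to write $Z(s_g)=Z_g'+\sqrt{\lambda_0}\,Z_g''$, where the $Z_g''$ are i.i.d. standard Gaussian and independent of $Z'$. Given $Z'$ as well, the observations are independent Bernoulli variables. Their success probabilities under $f_+$ and $f_-$ differ by at most $e^{-\lambda_0w^2/2}=n^{-2}$. The total variation distance between the two laws of the data is therefore $O(1/n)$. An estimator with error $o_p(w^{-m})$ under both laws would distinguish them, which is impossible. ∎
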